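# Rounding Arc Capacities with Least Distortion of the Cost–Flow Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rounding each capacity of a directed network up or down to a multiple of $M$, so that the amount of flow obtainable within a budget changes little for all budgets at once. Truncation, which Kuno and Utsunomiya used to approximate a linear multiplicative flow problem, guarantees an error of at most $mM$. For two-terminal networks with $n$ nodes, $m\ge n$ arcs, no parallel arcs and integer costs in $[0,C]$, we show that the best worst-case error is $\Theta(M\min\{\sqrt{mn},\,n\sqrt{\log(nC)}\})$. A randomized polynomial algorithm attains this bound. We also determine the order of the error for every fixed number $r\ge4$ of terminals, and up to a polylogarithmic factor for $r=3$.

**Key words:** Parametric minimum cost flow, capacity rounding, discrepancy, bicriteria optimization, linear multiplicative programming.

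## 1. Introduction

Let $G=(V,E)$ be a directed graph without loops or parallel arcs, having at most $n$ nodes and at most $m$ arcs, where $n\le m\le n^2$. An arc $e$ carries a real capacity $u_e>0$ and an integer cost $c_e\in[0,C]$, where $C\ge1$ is an integer. We fix a set $S\subset V$ of $r\ge2$ terminals. Writing $(\partial x)_i$ for inflow minus outflow at node $i$, we call $x$ a *flow* if

$$0\le x\le u,\qquad (\partial x)_i=0\quad\text{for } i\notin S. \tag{1.1}$$

The principal case is $S=\{s,t\}$, in which $v=(\partial x)_t$ is the value of the flow.

Kuno and Utsunomiya [9] balance cost against value by minimizing $(cx+c_0)(\hat v-v)$, where $c_0$ is a setup cost and $\hat v$ an ideal value. Their approximation scheme truncates all capacities to multiples of a number $M$, so that every augmentation carries at least $M$ units. The minimizer can lie anywhere along the cost–flow curve, and their analysis in effect covers the whole curve: at any given cost, truncation loses at most $mM$ units of flow. We ask how much better the curve can be preserved if each capacity may be rounded in either direction.

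A *rounding* of $u$ is a vector $\bar u$ with $\bar u_e\in\{M\lfloor u_e/M\rfloor,\,M\lceil u_e/M\rceil\}$. Its *distortion* is the least $\Delta$ with the following property: for every flow $x$ under either capacity vector, there is a flow $x'$ under the other such that

$$cx'\le cx,\qquad \tfrac12\sum_{i\in S}|(\partial x')_i-(\partial x)_i|\le\Delta. \tag{1.2}$$

For two terminals the second condition reads $|v'-v|\le\Delta$. Distortion scales with $u$ and $M$, so we take $M=1$ unless stated otherwise. Let $\Delta_r(n,m,C)$ be the distortion of the best rounding, in the worst case over all networks described above.

An error of one unit per arc is the usual estimate in capacity scaling, from [5] to the almost-linear time algorithm of [3]. A single flow can be rounded far more accurately (see e.g. [8]), but here one capacity vector has to serve exponentially many efficient flows.

Two other natural approaches are to round the arcs independently [13] and to keep the capacities of all cuts nearly unchanged. Neither can beat the order $\sqrt{mn}$. To see this, join each of $L$ nodes to each of $p\ge L$ nodes by an arc of capacity $1/2$, with $L$ even. Feed the first layer from $s$ through large integer capacities, join each node of the second layer to $t$ with capacity $L/2$, and let all costs be zero. Truncation loses $pL/2$ units of flow. Independent rounding loses $\Theta(p\sqrt L)$ units on average. By Khintchine's inequality, every rounding changes some cut by $\Omega(p\sqrt L)$ (cf. [6]).

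We will show that the true answer can be much smaller, and that it depends on the size of the *costs*. Let logarithms be binary, and put

$$D=m/n,\qquad R=\min\{D,\ \log(nC)\}.$$

Then, with constants depending only on $r$,

$$\Delta_r(n,m,C)=\begin{cases}\Theta\big(n\sqrt R\big), & r=2,\\[2pt] \Omega\big(n\sqrt R\big)\ \text{ and }\ O\big(n\sqrt R\,\log^{3/2}(2D/R)\big), & r=3,\\[2pt] \Theta\big(n\sqrt D\,(R/D)^{1/(r-1)}\big), & r\ge4.\end{cases} \tag{1.3}$$

For dense two-terminal networks with polynomially bounded costs, the worst-case orders are therefore $n^2$ for truncation, $n^{3/2}$ for independent rounding, and $n\sqrt{\log n}$ for the best rounding. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 2. Reduction to Comparison of Two Functions of Prices

For a vector $\lambda\in\mathbb R^S$ of terminal prices, let

$$h_u(\lambda)=\max\Big\{\sum_{i\in S}\lambda_i(\partial x)_i-cx:\ x\text{ satisfies (1.1)}\Big\},$$

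and let $\operatorname{osc}\lambda=\max_i\lambda_i-\min_i\lambda_i$. Adding a constant to all prices changes neither quantity.

**Lemma 2.1.** *The distortion of $\bar u$ is at most $\Delta$ if and only if, for all $\lambda$,*

$$|h_{\bar u}(\lambda)-h_u(\lambda)|\le\Delta\operatorname{osc}\lambda. \tag{2.1}$$

*Proof:* Let $Z_u$ be the set of pairs $((\partial x)_S,B)$ such that $x$ is a flow and $B\ge cx$. Let $Q=\{b\in\mathbb R^S:\sum_ib_i=0,\ \|b\|_1\le2\}$. The support function of $Q$ is $\operatorname{osc}$. Condition (1.2) says that $Z_u\subset Z_{\bar u}+(\Delta Q\times\{0\})$, and likewise with $u$ and $\bar u$ interchanged. The two sides of this inclusion are epigraphs of polyhedral convex functions, whose conjugates are $h_u$ and $h_{\bar u}+\Delta\operatorname{osc}$. Hence the inclusion is equivalent to $h_u\le h_{\bar u}+\Delta\operatorname{osc}$. □

For a potential $\pi\in\mathbb R^V$ and an arc $e=(i,j)$, write

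$$\tau_e(\pi)=\pi_j-\pi_i-c_e,\qquad H_u(\pi)=\sum_{e\in E}u_e\,\tau_e(\pi)_+,$$

where $z_+=\max\{z,0\}$. Linear programming duality gives

$$h_u(\lambda)=\min\{H_u(\pi):\ \pi_S=\lambda\}. \tag{2.2}$$

We call a minimizer *$u$-optimal for $\lambda$*. Since $c\ge0$, clipping all potentials to $[\min\lambda,\max\lambda]$ does not increase $H_u$. The minimum may therefore be taken over this box.

Only $O(\log(nC))$ scales of prices need to be examined.

**Lemma 2.2.** *If (2.1) holds whenever $1\le\operatorname{osc}\lambda\le rnC$, then the distortion is at most $3\Delta$.*

*Proof:* If $\operatorname{osc}\lambda\le1$, arcs of positive cost contribute nothing to $H_u$ or $H_{\bar u}$ on the box. Both $h_u$ and $h_{\bar u}$ are thus positively homogeneous in this range, and (2.1) extends to it.

Let $S'$ be a nonempty proper subset of $S$, and let $f_u(S')$ be the largest net inflow to $S'$ among all flows. Suppose every price in $S'$ exceeds every other price by at least $nC$. A simple residual path costs less than $nC$, so an optimal flow has no residual path from $S\setminus S'$ to $S'$. It therefore attains $f_u(S')$, and

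$$h_u(\lambda+\xi\mathbf 1_{S'})=h_u(\lambda)+\xi f_u(S')\qquad(\xi\ge0). \tag{2.3}$$

The same holds for $\bar u$. Taking $\lambda=nC\,\mathbf 1_{S'}$ and $\xi=nC$, we get $|f_{\bar u}(S')-f_u(S')|\le3\Delta$.

Given any $\lambda$, sort its entries and shorten to $nC$ every longer gap between consecutive entries. The resulting vector satisfies (2.1). By (2.3), lengthening one of these gaps by $\xi$ adds at most $3\Delta\xi$ to the error, while it adds $\xi$ to the oscillation. □

## 3. Independent Rounding for Arbitrary Costs

Throughout, let $\chi=\bar u-u$. Note that $H_{\bar u}=H_u+H_\chi$.

We use the contraction principle [10, Theorem 4.12]. If $T\subset\mathbb R^E$ is bounded, the $\sigma_e$ are independent uniform signs, and the $\psi_e$ are 1-Lipschitz functions vanishing at zero, then

$$\mathbb E\sup_{z\in T}\Big|\sum_e\sigma_e\psi_e(z_e)\Big|\le2\,\mathbb E\sup_{z\in T}\Big|\sum_e\sigma_ez_e\Big|.$$

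**Theorem 3.1.** *If the capacities are rounded independently with $\mathbb E\bar u=u$, the expected distortion is at most $12\sqrt{mn}$.*

*Proof:* For $\rho\in[0,1]^V$, $\omega>0$ and $e=(i,j)$, let $z_e=\rho_j-\rho_i-\min\{1,c_e/\omega\}$. Rescale the box in (2.2) by $\omega=\operatorname{osc}\lambda$. Lemma 2.1 then bounds the distortion by $\sup_{\rho,\omega}|\sum_e\chi_e(z_e)_+|$.

Symmetrize, and apply the contraction principle conditionally on $\chi$ with $\psi_e(z)=\chi_ez_+$. The expected distortion is at most

$$4\,\mathbb E\sup_{\rho,\omega}\Big|\sum_e\sigma_ez_e\Big|\le4\,\mathbb E\|\partial\sigma\|_1+4\,\mathbb E\sup_\omega\Big|\sum_e\sigma_e\min\{1,c_e/\omega\}\Big|.$$

We have $\mathbb E\|\partial\sigma\|_1\le\sum_i\sqrt{\deg i}\le\sqrt{2mn}$. Now order the arcs by decreasing cost. By summation by parts, the last supremum is at most the largest absolute partial sum of the $\sigma_e$. Doob's inequality bounds its expectation by $2\sqrt m\le\sqrt{2mn}$. □

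When $R=D$, this proves all the upper bounds in (1.3).

## 4. Polynomial Algorithm for Finding a Rounding of Small Distortion

For each $\lambda$, fix a flow $x(\lambda)$ attaining $h_u(\lambda)$, and let $\varphi_e(\lambda)=x_e(\lambda)/u_e\in[0,1]$. Suppose that we load the rounded arcs in the same proportions. The violation of conservation at the nonterminal nodes is then given by

$$\beta(\lambda)=\partial\big((\chi_e\varphi_e(\lambda))_{e\in E}\big)\in\mathbb R^V. \tag{4.1}$$

This vector is linear in $\chi$, so discrepancy theory can make it small at a moderate number of prices. We will show that a violation at $\lambda$ needs to be paid for only in proportion to the distance from $\lambda$ to a price already treated.

The following exchange inequality is a form of the translation submodularity familiar from discrete convex analysis [12].

**Lemma 4.1.** *Let $\pi,\rho$ be potentials and $\delta\ge0$. Let $\theta_i$ be the point of $[0,\delta]$ nearest to $\rho_i-\pi_i$. Then for any capacities $w\ge0$,*

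$$H_w(\pi+\theta)+H_w(\rho-\theta)\le H_w(\pi)+H_w(\rho).$$

*Proof:* Clipping is nondecreasing and 1-Lipschitz. Hence for each $e=(i,j)$ there is $\xi\in[0,1]$ with $\theta_j-\theta_i=\xi(\tau_e(\rho)-\tau_e(\pi))$. Then

$$\tau_e(\pi+\theta)=(1-\xi)\tau_e(\pi)+\xi\tau_e(\rho),\qquad \tau_e(\rho-\theta)=\xi\tau_e(\pi)+(1-\xi)\tau_e(\rho).$$

Convexity of $z_+$ gives the inequality arc by arc. □

Define the *defect* of a potential in the rounded network by

$$\operatorname{def}(\pi)=H_{\bar u}(\pi)-h_{\bar u}(\pi_S)\ge0.$$

If $\pi$ is $u$-optimal for $\lambda$, then

$$h_{\bar u}(\lambda)-h_u(\lambda)=H_\chi(\pi)-\operatorname{def}(\pi). \tag{4.2}$$

**Lemma 4.2.** *Let $0\le\lambda'-\lambda\le\delta$ coordinatewise, and let $\pi$ be $u$-optimal for $\lambda$. There is a potential $\pi'$, $u$-optimal for $\lambda'$ and independent of $\bar u$, such that $0\le\pi'-\pi\le\delta$ and*

$$\operatorname{def}(\pi')\le\operatorname{def}(\pi)+\delta\,\|\beta(\lambda')\|_1. \tag{4.3}$$

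*Proof:* If $\rho_S=\lambda'$ in Lemma 4.1, then $\theta_S=\lambda'-\lambda$. Thus $\pi+\theta$ extends $\lambda'$, and $\rho-\theta$ extends $\lambda$.

First take $w=u$ and let $\rho$ be $u$-optimal for $\lambda'$. The right side of Lemma 4.1 is $h_u(\lambda)+h_u(\lambda')$, so both potentials on the left are $u$-optimal. Let $\pi'=\pi+\theta$.

Next take $w=\bar u$, let $\rho$ be $\bar u$-optimal for $\lambda'$, and call the new clipped vector $\bar\theta$. We obtain

$$H_{\bar u}(\pi+\bar\theta)+h_{\bar u}(\lambda)\le H_{\bar u}(\pi)+h_{\bar u}(\lambda'). \tag{4.4}$$

By complementary slackness, $\varphi_e(\lambda')\tau_e(\pi')=\tau_e(\pi')_+$ for every arc. The potentials $\pi+\bar\theta$ and $\pi'$ agree on $S$ and differ by at most $\delta$ elsewhere. Therefore

$$\begin{aligned}H_{\bar u}(\pi+\bar\theta)&\ge\sum_e\bar u_e\varphi_e(\lambda')\,\tau_e(\pi+\bar\theta)\\&=H_{\bar u}(\pi')+\sum_{i\notin S}\beta_i(\lambda')(\pi_i+\bar\theta_i-\pi'_i)\ \ge\ H_{\bar u}(\pi')-\delta\|\beta(\lambda')\|_1 .\end{aligned}$$

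Substituting this in (4.4) yields (4.3). □

To balance the vectors (4.1), we use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett, a constructive form of Banaszczyk's theorem [1].

**Proposition 4.3** ([2]). *Given vectors $a_e$ of Euclidean norm at most one and numbers $y^0_e\in[-1,1]$, a randomized polynomial algorithm finds signs $y_e$ such that, for all vectors $z$,*

$$\mathbb E\exp\Big\langle z,\sum_e(y_e-y_e^0)a_e\Big\rangle\le\exp(20\|z\|_2^2).\qquad\square$$

Let $d=r-1$ and $J_0=\lceil d^{-1}\log(D/R)\rceil$. For $l\ge0$, let $P_l$ consist of all pairs $(\alpha,\lambda)$ with

$$\alpha\in\{0,\dots,\lceil\log(rnC)\rceil\},\qquad\lambda\in2^{\alpha-l}\mathbb Z^S,\qquad\min\lambda=0,\qquad\max\lambda\le2^\alpha .$$

If $R<D$, then $R=\log(nC)$ and $|P_l|=O(R\,2^{ld})$. Choose weights $\gamma_0,\dots,\gamma_{J_0}$ with sum one, where $\gamma_l$ is proportional to $2^{-l/2}$ if $d=1$, constant if $d=2$, and proportional to $2^{l/2}$ if $d\ge3$.

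**Algorithm CR.**

*Step 0.* If $R=D$, round independently as in Theorem 3.1 and stop.

*Step 1.* Compute $x(\lambda)$ for all $(\alpha,\lambda)\in P_l$, $l=0,\dots,J_0$.

*Step 2.* For each arc $e$, form a vector $a_e$ whose first block is the unit vector $\mathbf 1_e\in\mathbb R^E$. For each $l\le J_0$ and $(\alpha,\lambda)\in P_l$, append the block $\sqrt{\gamma_l/|P_l|}\;\varphi_e(\lambda)\,\partial\mathbf 1_e\in\mathbb R^V$.

*Step 3.* Apply Proposition 4.3 to the vectors $a_e/\sqrt3$ of the arcs with nonintegral capacity, with $y_e^0=2(u_e-\lfloor u_e\rfloor)-1$. Round $u_e$ up if $y_e=1$ and down otherwise. □

**Theorem 4.4.** *For fixed $r$, Algorithm CR returns, with probability at least $1/2$, a rounding whose distortion meets the upper bound in (1.3). It solves $O(m/n)$ minimum cost flow problems and runs in polynomial time on rational data.*

*Proof:* If $R=D$, apply Theorem 3.1 and Markov's inequality. Suppose now that $R=\log(nC)<D\le n$. Step 1 solves $O(R\,2^{J_0d})=O(D)$ problems, and Step 3 is legitimate because $\|a_e\|_2^2\le1+2\sum_l\gamma_l=3$.

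The blocks of $Y=\sum_e\chi_ea_e$ are $\chi$ and the vectors $\sqrt{\gamma_l/|P_l|}\,\beta(\lambda)$. Proposition 4.3 gives $\mathbb E\exp\langle z,Y\rangle\le\exp(15\|z\|_2^2)$, and hence

$$\Pr\big(|\langle z,Y\rangle|>\kappa\|z\|_2\big)\le2e^{-\kappa^2/60}. \tag{4.5}$$

Let $J=\lceil\log m\rceil\ge J_0$. The sets $P_0,\dots,P_J$ have $n^{O(1)}$ members in total. The norm $\|\beta(\lambda)\|_1$ is the largest of the $2^n$ numbers $\langle\sigma,\beta(\lambda)\rangle$ with $\sigma\in\{\pm1\}^V$. Using the first block, we can write each of these as $\langle z,Y\rangle$ with $\|z\|_2\le2\sqrt m$. If $l\le J_0$, we can instead use the block of $\lambda$, with $\|z\|_2=\sqrt{n|P_l|/\gamma_l}$. Take $\kappa=O(\sqrt n)$ in (4.5). With probability at least $3/4$, for all $l\le J$ and $(\alpha,\lambda)\in P_l$,

$$\|\beta(\lambda)\|_1\le B_l,\qquad B_l=\begin{cases}O\big(n\sqrt{R\,2^{ld}/\gamma_l}\big),&l\le J_0,\\ O\big(n\sqrt D\big),&l>J_0.\end{cases} \tag{4.6}$$

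Consider any $\lambda$ with $\min\lambda=0$ and $1\le\max\lambda\le rnC$, and let $\alpha=\lceil\log\max\lambda\rceil$. Obtain $\lambda^l$ by rounding $\lambda$ down to multiples of $2^{\alpha-l}$, so that $(\alpha,\lambda^l)\in P_l$. Apply Lemma 4.2 along the sequence

$$0,\ \lambda^0,\ \lambda^1,\ \dots,\ \lambda^J,\ \lambda,$$

starting from the zero potential, whose defect is zero. The step to $\lambda^l$ has $\delta=2^{\alpha-l}$, and the last step has $\delta=2^{\alpha-J}\le2^\alpha/m$.

Let $\pi^J$ be the potential obtained at $\lambda^J$. With a fixed rule for breaking ties, it depends only on $(\alpha,\lambda^J)\in P_J$. It lies in $[0,2^{\alpha+1}]^V$, so the coefficients of $\chi$ in $H_\chi(\pi^J)$ are at most $2^{\alpha+1}$. Take $\kappa=O(\sqrt{\log n})$ in (4.5). With probability at least $3/4$, for all members of $P_J$,

$$|H_\chi(\pi^J)|=O\big(2^\alpha\sqrt{m\log n}\big)=O\big(2^\alpha n\sqrt R\big). \tag{4.7}$$

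The last step changes $H_\chi$ by at most $2^\alpha$. Since $\|\beta(\lambda)\|_1\le2m$ always, it raises the defect by at most $2^{\alpha+1}$. From (4.2), (4.3), (4.6), (4.7) and $2^\alpha\le2\operatorname{osc}\lambda$, we conclude that

$$\frac{|h_{\bar u}(\lambda)-h_u(\lambda)|}{\operatorname{osc}\lambda}=O\Big(n\sqrt R+\sum_{l=0}^J2^{-l}B_l\Big).$$

The terms with $l>J_0$ add up to $O(n\sqrt D\,(R/D)^{1/d})$, which is $O(n\sqrt R)$ when $d\le2$. The other terms add up to $O(n\sqrt R)$ times

$$\sum_{l\le J_0}2^{l(d/2-1)}\gamma_l^{-1/2}=\begin{cases}O(1),&d=1,\\ (J_0+1)^{3/2},&d=2,\\ O\big((D/R)^{1/2-1/d}\big),&d\ge3.\end{cases}$$

Lemma 2.2 completes the proof. □

Let us return to the problem of [9]. Let $F^*(u)$ be the minimum of $(cx+c_0)(\hat v-v)$ over all flows, let $v_{\max}$ be the maximum flow value under $u$, and let $U=\max_eu_e$. In [9] it is assumed that $\hat v\ge v_{\max}+U$, and the grid is $M=\epsilon U/m$.

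**Corollary 4.5.** *Let $r=2$ and $0<\epsilon<1$. For a suitable $M=\Theta(\epsilon U/(n\sqrt R))$, Algorithm CR yields with probability at least $1/2$ a rounding such that*

$$(1-\epsilon)F^*(u)\le F^*(\bar u)\le(1+\epsilon)F^*(u)$$

*for all $c_0>0$ and all $\hat v\ge v_{\max}+U$ simultaneously.*

*Proof:* Choose $M$ so that Theorem 4.4 gives distortion at most $\epsilon U$. Suppose a flow of value $v$ under $u$ and a flow of value $\bar v$ under $\bar u$ are matched as in (1.2), in either direction. Since $\hat v-v\ge U$, the ratio $(\hat v-\bar v)/(\hat v-v)$ lies in $[1-\epsilon,1+\epsilon]$. Apply this to an optimal flow of each network. □

## 5. Networks on Which Every Rounding Has Large Distortion

We now build a network in which each of many price vectors tests a different subset of the fractional arcs. The subsets come from a standard probabilistic argument.

**Lemma 5.1.** *For every $L$ there is a list of $32L$ vectors $\sigma\in\{\pm1\}^L$ such that, for every $z\in\{\pm\frac12\}^L$, the average of $|\langle\sigma,z\rangle|$ over the list is at least $\sqrt L/64$.*

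*Proof:* Choose the vectors independently and uniformly. For fixed $z$, the variable $X=\langle\sigma,2z\rangle$ has $\mathbb EX^2=L$ and $\mathbb EX^4\le3L^2$. The Paley–Zygmund inequality gives $\Pr(|X|\ge\sqrt L/2)\ge3/16$. By Hoeffding's inequality, the probability that fewer than one sixteenth of the vectors have $|X|\ge\sqrt L/2$ is at most $e^{-L}$. There are only $2^L$ choices of $z$. □

Fix two terminals $s,t$ and positive integers $p,L,A,q$ such that $q\ge2$ and

$$K:=64L+1\le Aq^{d}. \tag{5.1}$$

Consider the price vectors $r4^\alpha z$, where $\alpha\in\{0,\dots,A-1\}$ and $z\in\mathbb Z^S$ satisfies

$$z_s=0,\qquad q\le z_t<2q,\qquad 0\le z_i<q\quad(i\ne s,t).$$

There are $Aq^d$ of them, with entries at most $\Lambda=2rq4^A$. Select $K$ of them, $\lambda^1,\dots,\lambda^K$. Let $w_k$ be the factor $4^\alpha$ of $\lambda^k$, let $\mu_k^+$ be the mean of its entries, and let $\mu_k^-=\mu_k^+-w_k$. Both $\mu_k^\pm$ are integers in $[0,\lambda_t^k]$, and

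$$\operatorname{osc}\lambda^k\le2rq\,w_k,\qquad \operatorname{osc}(\lambda^l-\lambda^k)\ge r\,w_l\quad(k\ne l). \tag{5.2}$$

For equal factors, the second inequality holds because both vectors vanish at $s$ and differ in some entry. For unequal factors, it follows by comparing the entries at $t$, using $4(q-1)\ge2q-1$. The mean of a vector in $\mathbb R^S$ exceeds its minimum by at least $1/r$ of its oscillation, so

$$\mu_k^++\min_{i\in S}(\lambda^l_i-\lambda^k_i)\le\mu_l^-\qquad(k\ne l). \tag{5.3}$$

Besides the terminals, the network has $2K$ *selectors* $g_k^\pm$, $2L$ *anchors* and $p$ *free nodes*. There are $L$ *half anchors* and $L$ *unit anchors*. For each free node $y$, let $u_{ay}=1/2$ if $a$ is a half anchor, and $u_{ay}=1$ if $a$ is a unit anchor.

Each vector $\sigma$ of Lemma 5.1 splits the half anchors into two complementary sets. To each such set $B$, add $L-\lceil|B|/2\rceil$ unit anchors. This gives sets $T_1,\dots,T_{K-1}$. Let $T_K$ be the set of all half anchors. Write $g(a,k)=g_k^-$ if $a\in T_k$, and $g(a,k)=g_k^+$ otherwise.

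We specify the arcs through the function $H_u$. With $W_2=p+1$ and $W_1=4LW_2+1$, it is to be the sum of the terms

$$W_1\Big[2\sum_{i\in S}(\pi_g-\pi_i+\lambda^k_i-\mu_k^\pm)_+-\pi_g\Big]\quad\text{for each selector } g=g_k^\pm, \tag{5.4}$$

$$W_2\Big[2\sum_{k=1}^K(\pi_{g(a,k)}-\pi_a)_++\pi_a\Big]\quad\text{for each anchor } a, \tag{5.5}$$

$$\sum_au_{ay}(\pi_y-\pi_a)_+-L\pi_y\quad\text{for each free node } y. \tag{5.6}$$

We need this identity only when $\pi_S=\lambda^l$ and $\pi\in[0,\lambda_t^l]^V$, and only up to a constant depending on $l$. It is realized as follows.

- A term $W(\pi_j-\pi_i-c)_+$ with $c\ge0$ is an arc $(i,j)$ of capacity $W$ and cost $c$.
- The terms $W\pi_i$ and $-W\pi_i$ are arcs $(s,i)$ and $(i,t)$, respectively, of capacity $W$ and cost zero.
- A negative cost in (5.4) is removed by the identity $z_+=(-z)_++z$.

Arcs of positive cost, and parallel arcs, occur only between terminals and selectors. There are $O(K)$ of them, each of cost at most $\Lambda$. To bring the costs into $[0,C]$, attach to each terminal an outgoing and an incoming path, each with $\lfloor\Lambda/C\rfloor$ arcs of cost $C$ and ample integer capacity. Move the terminal end of an arc of cost $c$ by $\lfloor c/C\rfloor$ steps along the appropriate path, and give the arc cost $c\bmod C$. Then subdivide parallel arcs.

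These changes preserve $h_u$ and every $h_{\bar u}$, so we may analyze the network before they are made. The final network has

$$O(p+L+\Lambda/C)\ \text{ nodes and }\ O((p+L)L+\Lambda/C)\ \text{ arcs}. \tag{5.7}$$

Its only nonintegral capacities are those from half anchors to free nodes.

**Proposition 5.2.** *Every rounding of this network has distortion $\Delta\ge p(\sqrt L/64-2)/(10rq)$.*

*Proof:* Let $u'$ be $u$ or a rounding of it, and let $\pi$ minimize $H_{u'}$ on the box for $\lambda^l$.

As a function of $\pi_g$, the term (5.4) has slope $-W_1$ below $\mu_k^\pm+\min_i(\lambda_i^l-\lambda_i^k)$, and slope at least $W_1$ above it. The other terms involving $\pi_g$ have total slope at most $4LW_2<W_1$ in absolute value. So $\pi_g$ is this breakpoint, clipped to the box. By (5.3), the selectors $g_l^\pm$ have potentials $\mu_l^\pm$, and all other selectors have potentials at most $\mu_l^-$.

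In the same way, $W_2>p$ forces $\pi_a=\max_k\pi_{g(a,k)}$. This equals $\mu_l^-$ for $a\in T_l$, and $\mu_l^+$ otherwise.

The term (5.6) now decreases below $\mu_l^-$. It is nondecreasing above $\mu_l^+$, because the unit anchors alone supply slope $L$. Between these points its slope is $\sum_{a\in T_l}u'_{ay}-L$. Consequently

$$h_{u'}(\lambda^l)=\kappa_l+w_l\sum_y\min\Big\{0,\ \sum_{a\in T_l}u'_{ay}-L\Big\}, \tag{5.8}$$

where $\kappa_l$ does not depend on $u'$.

For a rounding $\bar u$, let $z_y\in\{\pm\frac12\}^L$ list the errors on the arcs from half anchors to $y$, and let $z_y(B)$ be their sum over $B$. Put $E_l=(h_{\bar u}(\lambda^l)-h_u(\lambda^l))/w_l$. Lemma 2.1 and (5.2) give $|E_l|\le2rq\Delta$.

By (5.8), $E_K=\sum_yz_y(T_K)$. If $l<K$ and $T_l$ arises from $B$, then $\sum_{a\in T_l}u_{ay}-L$ is $0$ or $-1/2$. Hence

$$E_l\le\sum_y\big(\min\{0,z_y(B)\}+\tfrac12\big).$$

Let $l,l'$ be the two indices arising from a vector $\sigma$. Since $\min\{0,b\}+\min\{0,b'\}\le\frac12(b+b'-|b-b'|)$, we have

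$$\sum_y|\langle\sigma,z_y\rangle|\le E_K-2E_l-2E_{l'}+2p\le10rq\Delta+2p.$$

Averaging over $\sigma$ and applying Lemma 5.1 proves the claim. □

**Theorem 5.3.** *For every fixed $r\ge2$, the lower bounds in (1.3) hold, even for half-integral capacities bounded by a polynomial in $n$.*

*Proof:* For bounded $n$ the claimed bounds are constants, and one arc of capacity $1/2$ between two terminals suffices. Let $n$ be large, and put $A=\lfloor\frac14\log(nC)\rfloor$.

If $r\le3$, let $q=2$ and $L^*=R$. If $r\ge4$, let $q=2\lceil(D/R)^{1/d}\rceil$ and $L^*=D$. In both cases $Aq^d\ge L^*/5$ and $q\le4n^{1/3}$. Since $4^A\le\sqrt{nC}$, we also have $\Lambda/C=O(n^{5/6})$.

For a small constant $\eta>0$ depending on $r$, take

$$p=\lfloor\eta n\rfloor,\qquad L=\max\{2^{16},\lfloor\eta L^*\rfloor\}.$$

Condition (5.1) holds for large $n$, because $Aq^d\ge L^*/5$ and $A$ tends to infinity with $n$. As $L^*\le D\le n$ and $m\ge n$, the counts in (5.7) are at most $n$ and $m$. Proposition 5.2 gives

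$$\Delta\ge\frac{p\sqrt L}{1280\,rq}=\Omega\big(n\sqrt{L^*}/q\big),$$

which is the stated bound in each case. □

All test prices have $\lambda_t>\lambda_s$. For two terminals, the lower bound therefore already applies to the maximum flow from $s$ to $t$ as a function of the budget.

## 6. Conclusion

For two-terminal networks without parallel arcs and with integer costs in $[0,C]$, the worst-case distortion caused by an optimal rounding of capacities is $\Theta(M\min\{\sqrt{mn},\,n\sqrt{\log(nC)}\})$. With polynomially bounded costs, the distortion is nearly linear in $n$ for two or three terminals. From four terminals on, it also grows with a power of the density. The factor $\log^{3/2}(2D/R)$ between our bounds for three terminals remains open.

If costs are read as transit times, $h_u$ gives the maximum dynamic flow as a function of the time horizon [7]. Thus a single rounding preserves the best average throughput to within $O(Mn\sqrt R)$ for every horizon. Corollary 4.5 is likewise a statement about the coarseness of the grid. We do not claim that it gives a faster approximation scheme than can be built on [3].

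The connection between rounding and discrepancy goes back to [11], and the passage through successively finer grids is ordinary chaining. The idea that balancing errors at each node can beat the bounds needed to preserve all cuts appears, for undirected graphs and a fixed query, in the degree-preserving sketches of [4]. Lemma 4.2 is what allows node balance at $O(m/n)$ sample prices to control a whole parametric family of directed flows.
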